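# Multivariate Ranks Are Distribution-free Only Once: Recovering the Data from Two Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranks defined by optimal transport to a fixed grid are exactly distribution-free at every sample size. We ask what happens when the same observations are ranked twice, at sample sizes $n<m$. On the line the second ranking determines the first, so the pair is still distribution-free. We show that in every dimension $d\ge2$ the joint laws of such pairs determine any absolutely continuous distribution up to translation and dilation. A single pair with $m-n\ge n^{1-o(1)}$ already yields a consistent estimator of the derivative of the quantile map, normalized by its trace. If the quantile map is a diffeomorphism with known local Lipschitz bounds, the pair consistently recovers the observations themselves, up to one common translation and dilation. Without such bounds, the rankings at sizes $2,4,8,\dots$ recover them exactly, in the same sense. Along the way we prove that, for an arbitrary density, the empirical rank map is approximately affine near a typical observation at every small scale above the grid spacing.

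## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. with an absolutely continuous law $\mu$ on $\mathbb R^d$, and let $n<m$. Here are two routine situations in which $X_1,\dots,X_n$ are ranked twice.

**(I) Interim analysis**: the data are ranked once after $n$ observations have arrived, and again after $m$.

**(II) Within-sample and pooled ranks**: under the two-sample null hypothesis, a sample of size $n$ is ranked on its own, and also inside the pooled sample of size $m$. The test of Brunner and Munzel [3] uses ranks of both kinds.

For $d=1$ the ranks at size $m$ determine those at size $n$. Any function of the two is therefore distribution-free, and can be calibrated by simulating from one convenient law.

For $d\ge2$, Deb and Sen [7], building on [4, 14], fix a grid $\mathcal H_N$ of $N$ points in the unit cube. The rank map of $X_1,\dots,X_N$ is the almost surely unique bijection onto the grid given by
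$$\widehat R_N:=\arg\max_{z}\ \sum_{i=1}^N\langle X_i,z(X_i)\rangle . \tag{1.1}$$
We call $\mathbf R_N:=(\widehat R_N(X_1),\dots,\widehat R_N(X_N))$ the *ranking at size $N$*. It is uniformly distributed over the orderings of the grid, whatever $\mu$ is. Deb and Sen recommend the Halton sequence, partly because this grid is simply extended when new observations arrive. That invites a question: "Are $\mathbf R_n$ and $\mathbf R_m$ jointly distribution-free, and if not, how much do they disclose?"

There is an obvious upper limit. No ranking changes under a *homothety* $x\mapsto a+bx$, with $a\in\mathbb R^d$ and $b>0$. We show that this limit is attained.

**(i) Identification.** The laws of the pairs $(\mathbf R_n,\mathbf R_m)$ determine $\mu$ up to a homothety (Theorem 4.1).

**(ii) Estimation from one pair.** If $m-n\ge n^{1-o(1)}$, one realization of the pair consistently estimates the trace-normalized derivative of the quantile map (Theorem 4.2). This is our main result. It needs no condition on moments, smoothness or support.

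**(iii) Recovery of the data.** If the quantile map is a diffeomorphism, the observations can be reconstructed from their ranks, up to one homothety (Theorem 4.3).

**(iv) Local linearity.** For every density, the empirical rank map has the same first-order behavior as the population rank map at all scales between $N^{-1/d}$ and $1$ (Theorem 2.1).

The mechanism is geometric. Locally the quantile map is almost linear, with some derivative $H$. The passage from the later ranks $y$ to the earlier ranks $z$ is then almost an optimal assignment for the cost $\langle y-z,H(y-z)\rangle$. Here and there, by chance, the later ranks of the first $n$ observations occupy a small ball at half their usual density. In the earlier ranking these observations fill the grid evenly, so the deficit has been closed. When $d\ge2$, the way it is closed identifies $H$ up to a scalar.

We are not aware of earlier work on this joint law. The closest statistical result is the maximal ancillarity of a single ranking [14]. It suggests that a pair of rankings should depend on $\mu$, but does not say how strongly. That two ancillary statistics can be jointly informative goes back to Basu [2]. Ordinal embedding [15] also recovers a point cloud from ordinal data, but uses comparisons of distances, which are not distribution-free to begin with.

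Item (iv) has closer relatives. Convergence of the rank map itself is proved in [7] under absolute continuity, and with rates in [11] under strong convexity. Small-scale descriptions of optimal matchings are given in [1, 12, 13]. These are quantitative, and concern uniform or nearly uniform densities. Our statement is qualitative and covers all densities. Its proof uses the concavity of $\det^{1/d}$ to obtain convergence of second derivatives, an idea we take from De Philippis and Figalli [8].

Section 2 introduces the ranks and states their local linearity. Section 3 defines the population quantity that two rankings estimate. Section 4 contains the main results, and Section 5 discusses their scope. Proofs are in Appendices A and B, and the standard facts they use are collected in Appendix C.

## 2 Multivariate ranks and their local behavior

### 2.1 Preliminaries

Throughout, $d\ge2$ is fixed, $I=(0,1)^d$, and $c$ is the center of $I$. We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|A\|_1=\int_I\|A(t)\|\,dt$. The class of absolutely continuous laws on $\mathbb R^d$ is $\mathcal P_{ac}$. For a convex function $v$, the Hessian measure is $D^2v$ and the almost everywhere defined pointwise Hessian is $\nabla^2v$.

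Let $\mu\in\mathcal P_{ac}$ have density $p$. By McCann's theorem [16] there is a convex function $\varphi$ on $I$, unique up to a constant, whose gradient $Q$ pushes the uniform law to $\mu$. Put
$$u(x):=\sup_{t\in I}\{\langle x,t\rangle-\varphi(t)\},$$
with the constant chosen so that $u(0)=0$. Then $Q$ is the *quantile map* and $R:=\nabla u$ is the *population rank map*. The vector $R(X_1)$ is uniform on $I$, and $Q(R(X_1))=X_1$ almost surely. With $S:=\nabla^2u$, we have by [17, Theorems 4.4 and A.1]
$$\det S(x)=p(x)>0,\qquad \nabla^2\varphi(R(x))=S(x)^{-1}\qquad\text{for }\mu\text{-a.e. }x. \tag{2.1}$$

### 2.2 Empirical ranks and their potentials

We assume that the grids $\mathcal H_N\subset I$ are equidistributed down to their spacing:

**(A1)** $\#(\mathcal H_N\cap B)/(N|B|)\to1$ as $N|B|\to\infty$, uniformly over $N$ and over axis-parallel cubes $B\subset[0,1]^d$.

By linear programming duality, (1.1) admits a *potential*. This is a function
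$$u_N(x)=\max_{h\in\mathcal H_N}\{\langle x,h\rangle-w_h\}$$
for which the maximum at each $X_i$ is attained at $h=\widehat R_N(X_i)$. Conversely, a bijection that admits a potential is optimal. To make $u_N$ a measurable function of the unordered sample, we take the weights $w$ of least norm and then shift them so that $u_N(0)=0$.

We recall from [7, Proposition 2.2] that $\mathbf R_N$ is uniform over the $N!$ orderings of $\mathcal H_N$ and independent of the unordered sample.

### 2.3 Properties of multivariate ranks

We begin with two routine facts, proved in Appendix A.1.

**Lemma 2.1.** *(a) The Halton grids satisfy (A1).*

*(b) Under (A1), almost surely, $u_N\to u$ locally uniformly and $\widehat R_N(X_i)\to R(X_i)$ for every $i$.*

The next result, proved in Appendix A.2, goes one derivative further. For $r>0$ define
$$v_N(\xi):=r^{-2}\big\{u_N(X_1+r\xi)-u_N(X_1)-r\langle\widehat R_N(X_1),\xi\rangle\big\}. \tag{2.2}$$

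**Theorem 2.1 (Local linearity).** *Assume (A1) and let $\mu\in\mathcal P_{ac}$. If $r\to0$ and $Nr^d\to\infty$, then for every $\Lambda<\infty$,*
$$\sup_{\|\xi\|\le\Lambda}\Big|v_N(\xi)-\tfrac12\langle\xi,S(X_1)\xi\rangle\Big|\overset{\mathbb P}{\longrightarrow}0 .$$
*Consequently,*
$$\max_{j\le N:\ \|X_j-X_1\|\le\Lambda r}\big\|\widehat R_N(X_j)-\widehat R_N(X_1)-S(X_1)(X_j-X_1)\big\|=o_{\mathbb P}(r).$$

**Remark 2.1 (Range of scales).** The condition $Nr^d\to\infty$ is necessary for the first assertion. If $Nr^d$ stays bounded, then $v_N$ has boundedly many slopes in any bounded set, and cannot approach a nondegenerate quadratic.

## 3 A new population quantity: the shape field

Let $\mathcal M$ be the compact convex set of positive semidefinite $d\times d$ matrices of trace one.

**Definition 3.1 (Shape field).** The shape field of $\mu\in\mathcal P_{ac}$ is the map $A_\mu:I\to\mathcal M$ given almost everywhere by
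$$A_\mu(t):=\nabla^2\varphi(t)\big/\operatorname{tr}\nabla^2\varphi(t).$$

It is well defined by (2.1). For $d=1$ it would be identically $1$. For the uniform law on $[0,1]\times[0,s]$ it equals $\operatorname{diag}(1,s)/(1+s)$.

**Definition 3.2 (Regular laws).** We call $\mu$ *regular* if $Q$ is a $C^1$ diffeomorphism from $I$ onto an open set.

By [5, Theorem 1 and Remark 4], $\mu$ is regular if its density is positive and locally Hölder on $\mathbb R^d$. The same holds if the density lives on a bounded open convex set, where it is locally Hölder and bounded away from $0$ and $\infty$. Gaussian laws, their finite mixtures and multivariate Cauchy laws are thus regular.

Normalizing by the trace appears to discard one number at every point. For regular laws it discards only one number in all (see Appendix A.3 for a proof).

**Lemma 3.1.** *Let $\mu$ be regular.*

*(a) If $F:I\to\mathbb R^d$ is locally Lipschitz and $DF=(\operatorname{tr}DF)A_\mu$ a.e., then $F=a+bQ$ for some $a\in\mathbb R^d$ and $b\in\mathbb R$.*

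*(b) A regular law has the same shape field as $\mu$ if and only if it is the image of $\mu$ under a homothety.*

## 4 Recovering the distribution and the data from nested rankings

### 4.1 Identification

The following result is proved in Appendix A.4.

**Theorem 4.1.** *Assume (A1) and let $\mu,\widetilde\mu\in\mathcal P_{ac}$. The pair $(\mathbf R_n,\mathbf R_m)$ has the same law under $\mu$ and $\widetilde\mu$ for all $n<m$ if and only if $\widetilde\mu$ is the image of $\mu$ under a homothety.*

Its proof uses configurations of very small probability. It therefore leaves open the statistical question: "Is the dependence on $\mu$ visible in a single realization?"

### 4.2 Estimating the shape field from two rankings

From now on $n\to\infty$, and $m=m(n)>n$ satisfies

**(A2)** $m-n\ge n^{1-o(1)}$. Equivalently, $\delta:=(m-n)/m$ satisfies $\log(1/\delta)=o(\log n)$.

This allows $m=2n$, arbitrarily large $m$, and also $m-n\sim n/(\log n)^{100}$. We construct the estimator in three steps.

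**Step 1: Windows.** Put
$$\ell:=\Big(\frac{\log n}{\log(e/\delta)}\Big)^{1/2},\qquad N_1:=\lceil n^{1/(2d)}\rceil,\qquad N_2:=\lceil(\sqrt n/\ell)^{1/d}\rceil .$$
Partition $I$ into $N_1^d$ equal cubes, called *blocks*, and each block into $N_2^d$ equal cubes, called *windows*. A window has side $r=1/(N_1N_2)$. We write $L:=nr^d$, so that $L\sim\ell\to\infty$.

The *core* $C_W$ of a window $W$ is the concentric open ball of radius $r/4$. Its volume is $\omega r^d$, where $\omega<1/4$ depends only on $d$. Let
$$\mathcal O:=\{\widehat R_m(X_i):i\le n\}$$
be the set of later ranks of the first $n$ observations. Call $W$ *sparse* if
$$\#(\mathcal O\cap C_W)=k:=\lfloor\omega L/2\rfloor ,$$
which is about half the expected number. Since $\mathcal O$ is a uniform $n$-subset of $\mathcal H_m$, the probability $q_W$ of this event is known and free of $\mu$.

**Step 2: Local fit.** For $B\in\mathcal M$ define
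$$\Delta_W(B):=\max_\pi\sum_{i\le n:\ \widehat R_m(X_i)\in W}\big\langle B\widehat R_m(X_i),\ \widehat R_n(X_{\pi(i)})-\widehat R_n(X_i)\big\rangle ,$$
where $\pi$ permutes the indices in the sum. This is the amount by which the earlier ranking would fail to be optimal on $W$ if the observations were the points $B\widehat R_m(X_i)$. It is convex in $B$. Let $\widehat A_W$ be its minimizer of least norm in $\mathcal M$. (Fitting a bilinear cost to an observed matching is a form of inverse optimal transport; compare [9].)

**Step 3: Averaging.** On each block $D$, let $\widehat A$ be the projection onto $\mathcal M$ of
$$N_2^{-d}\sum_{W\subset D,\ W\text{ sparse}}q_W^{-1}\,\widehat A_W .$$

The function $\widehat A:I\to\mathcal M$ depends only on $(\mathbf R_n,\mathbf R_m)$. Our main result is proved in Appendix A.5.

**Theorem 4.2.** *Under (A1) and (A2), for every $\mu\in\mathcal P_{ac}$,*
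$$\mathbb E\,\|\widehat A-A_\mu\|_1\longrightarrow0 .$$

Together with Lemma 3.1(b), it immediately gives a dichotomy.

**Corollary 4.1.** *Assume (A1) and (A2), and let $\mu,\widetilde\mu$ be regular. If they are related by a homothety, the two laws of $(\mathbf R_n,\mathbf R_m)$ are equal. Otherwise the total variation distance between these laws tends to $1$.*

**Remark 4.1 (Calibration by simulation).** Fix a regular $\mu_0$. In setting (II), reject when $\|\widehat A-A_{\mu_0}\|_1$ exceeds its $(1-\alpha)$-quantile under $\mu_0$. This test uses only ranks and has level $\alpha$ under $\mu_0$. Its critical value tends to zero. Its type I error therefore tends to $1$ under every regular null law that is not a homothetic image of $\mu_0$.

### 4.3 Reconstructing the observations

Let $K_j=[2^{-j-1},1-2^{-j-1}]^d$ for $j\ge1$. For regular $\mu$, we fix the unidentifiable homothety by setting
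$$Q^\circ:=\frac{Q-Q(c)}{\int_{K_1}\operatorname{tr}DQ},\qquad X_i^\circ:=\frac{X_i-Q(c)}{\int_{K_1}\operatorname{tr}DQ}=Q^\circ(R(X_i)).$$
Given positive numbers $\kappa=(\kappa_j)$, let $\mathcal F_\kappa$ be the class of maps $F:I\to\mathbb R^d$ that are $\kappa_j$-Lipschitz on each $K_j$ and satisfy $F(c)=0$ and $\int_{K_1}\operatorname{tr}DF=1$. Every regular law has $Q^\circ\in\mathcal F_\kappa$ for some $\kappa$. Let $\widehat Q$ minimize over $\mathcal F_\kappa$ the convex criterion
$$\Psi(F,\widehat A):=\sum_{j\ge1}\frac{1}{2^j\kappa_j}\int_{K_j}\big\|DF-(\operatorname{tr}DF)\widehat A\big\| .$$
The next result is proved in Appendix A.6.

**Theorem 4.3.** *Assume (A1) and let $\mu$ be regular.*

*(a) (Two rankings) If (A2) holds and $Q^\circ\in\mathcal F_\kappa$, then $\widehat Q\to Q^\circ$ locally uniformly in probability, and*
$$\frac1m\sum_{i=1}^m\min\big\{1,\ \|\widehat Q(\widehat R_m(X_i))-X_i^\circ\|\big\}\overset{\mathbb P}{\longrightarrow}0 .$$

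*(b) (All dyadic rankings) There is a map $\Phi$, depending only on the grids, such that almost surely*
$$\Phi(\mathbf R_2,\mathbf R_4,\mathbf R_8,\dots)=(X_1^\circ,X_2^\circ,\dots).$$

**Remark 4.2 (On regularity).** The shape field does not determine every law. The maps $Q(t)=t+s\operatorname{sign}(t_1-\frac12)e_1$, $s\ge0$, pull the two halves of the cube apart, and all have the same shape field. Theorem 4.1 separates these laws, but we do not know whether a single pair of rankings does.

## 5 Discussion

On the line, nested rankings are invariant under all increasing maps. In higher dimensions each ranking is still distribution-free, but together the rankings retain everything about a regular sample except its location and scale.

The independence and two-sample tests of [7] are unaffected, because under the null hypothesis they use either one ranking or independent rankings. Statistics that are asymptotically equivalent to functions of the population ranks, as in [6], also keep universal joint limit laws. The sequential ranks $\widehat R_N(X_N)$, $N\ge1$, are independent and uniform, by an argument familiar from conformal prediction [20]. Indeed, $\widehat R_N(X_N)$ is independent of the unordered first $N$ observations together with all later ones, and these determine the subsequent sequential ranks. The information about $\mu$ thus comes from re-ranking old observations.

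Our estimator relies on rare windows and is designed for the proof. We give no rate of convergence and make no claim about its performance at realistic sample sizes. The best attainable rate remains open, as does the smallest increment $m-n$ for which Theorem 4.2 holds.

## Appendix A. Proofs

We use the following direct consequence of (A1). If $t_N\to t\in I$, $r\to0$ and $Nr^d\to\infty$, then
$$\frac1{Nr^d}\sum_{h\in\mathcal H_N}\delta_{(h-t_N)/r}\longrightarrow\text{Lebesgue measure, vaguely on }\mathbb R^d. \tag{A.1}$$

### A.1 Proof of Lemma 2.1

(a) Let $p_j$ be the $j$th prime. A box $\prod_j[a_jp_j^{-e_j},(a_j+1)p_j^{-e_j})$ in the unit cube contains exactly those Halton points whose index lies in one residue class modulo $\prod_jp_j^{e_j}$. Its count therefore differs from $N$ times its volume by at most $1$. Approximate a cube $B$ of side $s$ from inside and outside by unions of such boxes, with $\varepsilon s/p_j<p_j^{-e_j}\le\varepsilon s$. This gives
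$$\#(\mathcal H_N\cap B)=N|B|(1+O(\varepsilon))+O(\varepsilon^{-d}),$$
with constants depending only on $d$, and (A1) follows.

(b) Work on the event that the empirical measures converge weakly to $\mu$. The $u_N$ are uniformly Lipschitz. Let $\bar u$ be a subsequential limit; its subgradients lie in $[0,1]^d$. Along that subsequence, any weak limit of the empirical law of the pairs $(X_i,\widehat R_N(X_i))$ couples $\mu$ with the uniform law. By (C1) it is supported on the graph of $\partial\bar u$.

Hence the conjugate $\bar u^*$ is finite on $I$ and infinite outside $[0,1]^d$, and its gradient pushes the uniform law to $\mu$. By uniqueness, $\bar u^*-\varphi$ is constant on $I$. Since $\bar u(0)=0$, we get $\bar u=u$. The second claim follows from (C1), because $u$ is almost surely differentiable at every $X_i$. ∎

### A.2 Proof of Theorem 2.1

We first treat a base point independent of the sample. For almost every $x$ put
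$$v^x(\xi):=r^{-2}\{u_N(x+r\xi)-u_N(x)-r\langle\nabla u_N(x),\xi\rangle\}.$$
This function is convex and nonnegative, and vanishes at $0$. For bounded, compactly supported $g$ put
$$\widehat p_g(x):=\frac1{Nr^d}\sum_{j=1}^Ng\Big(\frac{X_j-x}r\Big).$$
At a Lebesgue point $x$ of $p$, its mean tends to $p(x)\int g$ and its variance is $O(1/(Nr^d))$. Thus
$$\widehat p_g(x)\overset{\mathbb P}{\longrightarrow}p(x)\textstyle\int g. \tag{A.2}$$

By Lusin's theorem, choose a compact set $K$ with $\mu(K)$ arbitrarily close to $1$ such that:

- $S$ is continuous on $K$;
- every $x\in K$ is a Lebesgue point of $p$, satisfies (2.1) and has $R(x)\in I$;
- $K$ carries none of the singular part of $D^2u$.

Let $O$ be an open ball centered at $0$, and $\chi$ a continuous probability density that is positive exactly on $O$. Define
$$\tau(x):=\int\chi(\xi)\operatorname{tr}\big(S(x)^{-1}D^2v^x(d\xi)\big)=\int r^{-d}\chi\Big(\frac{y-x}r\Big)\operatorname{tr}\big(S(x)^{-1}D^2u_N(dy)\big)\ \ge0 .$$

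*Step 1: An upper bound on average.* Let $G$ be a continuous, compactly supported, positive semidefinite matrix field equal to $S^{-1}$ on $K$. With $\chi_r=r^{-d}\chi(\cdot/r)$,
$$\mathbb E\int_K\tau\le\int\operatorname{tr}\big((G*\chi_r)(y)\,D^2(\mathbb Eu_N)(dy)\big)\longrightarrow\int\operatorname{tr}\big(G(y)\,D^2u(dy)\big).$$
Here we used (C1) and the convergence $\mathbb Eu_N\to u$, which follows from Lemma 2.1 and bounded convergence. Multiplying $G$ by cutoff functions that decrease to the indicator of $K$ gives
$$\limsup\ \mathbb E\int_K\tau\le d\,|K| . \tag{A.3}$$

*Step 2: A pointwise lower bound.* Apply (A.2) to a countable convergence-determining family of functions $g$. Any subsequence then has a further subsequence along which, for almost every pair consisting of $x\in K$ and a sample,
$$\frac1{Nr^d}\sum_j\delta_{(X_j-x)/r}\longrightarrow p(x)\,d\xi\quad\text{vaguely}.$$
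For almost every such pair we also have $\nabla u_N(x)\to R(x)\in I$, so (A.1) applies with $t_N=\nabla u_N(x)$.

Fix such a pair, and suppose that $\tau(x)\to\tau_0<\infty$ along some subsequence. The Laplacians of $v^x$ then have bounded mass on compact subsets of $O$. For almost every radius $s$, the divergence theorem and convexity give
$$\Delta v^x(\{\|\xi\|<s\})\ge s^{-1}\int_{\|\xi\|=s}v^x .$$
So the $v^x$ are bounded in $L^1_{\rm loc}(O)$. Being convex, they are locally bounded on $O$.

Let $v$ be a subsequential limit. Lemma B.1, applied to the rescaled pairs of observations and ranks, gives $\det\nabla^2v=p(x)=\det S(x)$ a.e. on $O$. By the arithmetic–geometric mean inequality, $\operatorname{tr}(S(x)^{-1}\nabla^2v)\ge d$ a.e., with equality only where $\nabla^2v=S(x)$. The singular part of $D^2v$ is positive semidefinite, so by lower semicontinuity
$$\tau_0\ge\int_O\chi\operatorname{tr}\big(S(x)^{-1}D^2v\big)\ge d .$$
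If $\tau_0=d$, then $D^2v=S(x)\,d\xi$ on $O$. Since $v\ge0=v(0)$, this forces $v(\xi)=\frac12\langle\xi,S(x)\xi\rangle$.

*Step 3: Combining the bounds.* Step 2 gives $\liminf\tau\ge d$ a.e., so $\mathbb E\int_K(d-\tau)_+\to0$. With (A.3), this yields $\mathbb E\int_K|\tau-d|\to0$. Along a further subsequence $\tau\to d$ a.e., and the equality case of Step 2 applies. The initial subsequence, $K$ and $O$ were arbitrary. Therefore
$$v^x(\xi)-\tfrac12\langle\xi,S(x)\xi\rangle\to0\quad\text{locally uniformly, in }\mu\otimes\mathbb P\text{-probability}. \tag{A.4}$$

*Step 4: Moving the base point to $X_1$.* Let $\Xi$ be an independent uniform point of the unit ball, with density $g$. Given the unordered sample, $X_1-r\Xi$ has density $\widehat p_g$. By (A.2) and dominated convergence,
$$\mathbb E\int|\widehat p_g-p|=2\,\mathbb E\int(p-\widehat p_g)_+\to0 .$$
So (A.4) also holds at the random point $x=X_1-r\Xi$. Moreover $S(x)-S(X_1)\to0$ in probability, by (C4).

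The vector $\zeta=(\widehat R_N(X_1)-\nabla u_N(x))/r$ belongs to $\partial v^x(\Xi)$. Hence $\zeta-S(X_1)\Xi\to0$ in probability, by (C1). Since
$$v_N(\xi)=v^x(\Xi+\xi)-v^x(\Xi)-\langle\zeta,\xi\rangle,$$
the first assertion follows. The second follows from it by (C1), because $(\widehat R_N(X_j)-\widehat R_N(X_1))/r$ is a subgradient of $v_N$ at $(X_j-X_1)/r$. ∎

### A.3 Proof of Lemma 3.1

(a) The map $T=F\circ Q^{-1}$ is locally Lipschitz on the connected open set $Q(I)$, and $DT=\lambda\,\mathrm{Id}$ a.e. for a scalar function $\lambda$. Given $i$, choose $j\ne i$. In the sense of distributions,
$$\partial_i\lambda=\partial_i\partial_jT_j=\partial_j\partial_iT_j=0 .$$
So $\lambda$ is a constant $b$, and $T(x)=a+bx$.

(b) The image of $\mu$ under a homothety has quantile map $a+bQ$, and hence the same shape field. For the converse, apply (a) to the quantile map of the other law. Both derivatives are positive definite, so $b>0$. ∎

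### A.4 Proof of Theorem 4.1

A homothety does not change the maximizer in (1.1), which proves sufficiency.

Conversely, suppose that the laws agree. Fix $n$ and let $m\to\infty$. By Lemma 2.1, the joint law of $\mathbf R_n$ and the first $n$ population ranks is the same under $\mu$ and $\widetilde\mu$. Hence, for almost every $(t_1,\dots,t_n)\in I^n$, the configurations $(Q(t_i))$ and $(\widetilde Q(t_i))$ have the same optimal assignment.

Let $s,t$ be points where $\varphi$ and $\widetilde\varphi$ are differentiable and where
$$e:=Q(s)-Q(t)\ne0,\qquad \widetilde e:=\widetilde Q(s)-\widetilde Q(t)\ne0 .$$
Almost every pair qualifies. Take tuples as above with $t_i\to s$ for $i\le n/2$ and $t_i\to t$ otherwise. Along a subsequence the common assignment is constant, and by (C1) it remains optimal for both limiting configurations. Thus a single set $E_n\subset\mathcal H_n$ of size $\lfloor n/2\rfloor$ maximizes both $\sum_{h\in E}\langle e,h\rangle$ and $\sum_{h\in E}\langle\widetilde e,h\rangle$ among sets $E$ of that size.

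As $n\to\infty$, the measure $n^{-1}\sum_{h\in E_n}\delta_h$ converges to Lebesgue measure on $\{h\in I:\langle e,h-c\rangle>0\}$. The same is true with $\widetilde e$ in place of $e$. Therefore $\widetilde e=b(s,t)\,e$ with $b(s,t)>0$.

For almost every $(s,t,t')$ the points $Q(s),Q(t),Q(t')$ are not collinear, since $d\ge2$. Summing the three relations around this triangle gives $b(s,t)=b(s,t')$. Fixing a typical $s$, we find that $b(s,\cdot)$ is a.e. constant. So $\widetilde Q=a+bQ$ a.e., with $b>0$. ∎

### A.5 Proof of Theorem 4.2

Write $A=A_\mu$, and let $\bar A_W$ and $\bar A_D$ be its averages over a window $W$ and a block $D$. Put
$$\theta_W:=q_W^{-1}\mathbf 1\{W\text{ is sparse}\},\qquad M_W:=\#(\mathcal H_m\cap C_W).$$
By (A1) and (A2), uniformly in $W$,
$$M_W=(\omega+o(1))\frac{Lm}n,\qquad \frac{k+M_W}{m-n}\le n^{-1+o(1)},\qquad L\log(e/\delta)=o(\log n). \tag{A.5}$$
The proof rests on two lemmas.

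**Lemma A.1.** *Uniformly over distinct windows $W,W'$, we have $q_W\ge n^{-o(1)}$ and $\mathbb E[\theta_W\theta_{W'}]\le1+o(1)$.*

**Lemma A.2.** *We have $r^d\sum_W\mathbb E\big[\|\widehat A_W-\bar A_W\|\ \big|\ W\text{ is sparse}\big]\to0$.*

Projection onto $\mathcal M$ does not increase the distance to $A(t)$. So for $t$ in a block $D$,
$$\|\widehat A(t)-A(t)\|\le N_2^{-d}\sum_{W\subset D}\theta_W\|\widehat A_W-\bar A_W\|+\Big\|N_2^{-d}\sum_{W\subset D}(\theta_W-1)\bar A_W\Big\|+\|\bar A_D-A(t)\| .$$
The expected integral of the first term is the quantity in Lemma A.2. For the second term, note that $\mathbb E\theta_W=1$ and $0\le\operatorname{tr}(\bar A_W\bar A_{W'})\le1$. By Lemma A.1 its second moment is at most $N_2^{-d}n^{o(1)}+o(1)$, which tends to zero because $N_2^d=n^{1/2-o(1)}$. The integral of the third term tends to zero because the blocks shrink. This proves the theorem. ∎

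**Proof of Lemma A.1.** Write $M=M_W$, $M'=M_{W'}$, and $(x)_j=x(x-1)\cdots(x-j+1)$. Then
$$q_W=\binom nk\frac{(M)_k(m-M)_{n-k}}{(m)_n}=\binom nk\frac{(M)_k}{(m)_k}\ \prod_{i=m-n+1}^{m-k}\Big(1-\frac{M-k}i\Big).$$
Since $nM/m=(2+o(1))k$, the factor before the product is at least $\{n(M-k)/(km)\}^k\ge2^{-k}$ for large $n$. By (A.5), the product is at least $\exp\{-2M\log(1/\delta)\}$. Also
$$2M\le\frac L{2(1-\delta)},\qquad \frac{\log(1/\delta)}{1-\delta}\le\log(e/\delta).$$
Hence $q_W\ge\exp\{-L\log(e/\delta)\}=n^{-o(1)}$.

The cores are disjoint, so
$$\mathbb E[\theta_W\theta_{W'}]=\frac{\binom{n-k}k}{\binom nk}\cdot\frac{(m-M-M')_{n-2k}\,(m)_n}{(m-M)_{n-k}\,(m-M')_{n-k}} .$$
For $0\le j<n-2k$, use $(m-M-M'-j)(m-j)\le(m-M-j)(m-M'-j)$. The remaining factors contribute at most
$$\Big(\frac{m-n+2k}{m-n-\max(M,M')}\Big)^{2k},$$
which is $1+o(1)$ by (A.5). ∎

**Proof of Lemma A.2.** For $h\in\mathcal H_m$, let $X(h)$ be the observation whose rank at size $m$ is $h$. The family $(X(h))$ is a function of the unordered sample, so it is independent of $\mathcal O$. The earlier ranking is the optimal assignment of $\{X(h):h\in\mathcal O\}$ to $\mathcal H_n$.

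*Step 1: A coupling.* Let $W$ be a uniform window and $J$ a uniform index in $\{1,\dots,n\}$, each independent of the sample. Given the sample, $\widehat R_m(X_J)$ lies in a particular window $W'$ with probability $r^d\,\#(\mathcal O\cap W')/L$. These counts are hypergeometric, with mean $(1+o(1))L$ and variance at most their mean. Therefore
$$\mathbb E\big|\#(\mathcal O\cap W')/L-1\big|\to0$$
uniformly in $W'$. We can thus couple $W$ and $J$, conditionally on the sample, so that $\widehat R_m(X_J)\in W$ with probability tending to one.

With probability tending to one, $\#(\mathcal O\cap C_W)>k$. In that case delete uniformly chosen elements of $\mathcal O\cap C_W$ until $k$ remain. Add the same number of uniformly chosen elements of $\mathcal H_m\setminus(\mathcal O\cup C_W)$, which is possible by (A.5). Call the result $\widetilde{\mathcal O}$. By symmetry it is uniform among the $n$-subsets of $\mathcal H_m$ with exactly $k$ points in $C_W$. In the remaining case, draw $\widetilde{\mathcal O}$ afresh from this law.

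Let $\widetilde Z(h)$ be the rank of $X(h)$ within $\{X(h'):h'\in\widetilde{\mathcal O}\}$. Let $\widetilde A$ be the local fit on $W$ computed from the pairs $(h,\widetilde Z(h))$. Given $W$, the pair $((X(h))_h,\widetilde{\mathcal O})$ has the law of $((X(h))_h,\mathcal O)$ conditioned on $W$ being sparse. So the quantity in the lemma equals $\mathbb E\|\widetilde A-\bar A_W\|$.

Put $x_*=X_J$, $S=S(x_*)$ and $H=S^{-1}$. Given everything so far, let $U$ be uniform in $W$. By Jensen's inequality,
$$\mathbb E\|\widetilde A-\bar A_W\|\le\mathbb E\|\widetilde A-A(U)\| .$$
Both $U$ and $R(x_*)$ are uniform on $I$, and $U-R(x_*)\to0$ in probability by Lemma 2.1 and exchangeability. By (C4) and (2.1), $A(U)-H/\operatorname{tr}H\to0$ in probability. As $\mathcal M$ is bounded, it remains to show that
$$\widetilde A-H/\operatorname{tr}H\overset{\mathbb P}{\longrightarrow}0. \tag{A.6}$$

*Step 2: Rescaling.* Let $c_W$ be the center of $W$, and put
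$$y(h)=\frac{h-c_W}r,\qquad \xi(h)=\frac{X(h)-x_*}r,\qquad \zeta(h)=\frac{\widetilde Z(h)-\widehat R_n(x_*)}r,\qquad y_*=y(\widehat R_m(x_*)).$$
On $W_0=(-\frac12,\frac12)^d$ define
$$\rho(y):=1-\tfrac12\mathbf 1\{\|y\|<\tfrac14\}. \tag{A.7}$$
Let $v_n$ and $v_m$ be the functions (2.2) for the original samples, with $x_*$ in place of $X_1$. The following hold in probability:

(a) $v_n(\xi)-\frac12\langle\xi,S\xi\rangle$ and $v_m(\xi)-\frac12\langle\xi,S\xi\rangle$ tend to zero locally uniformly;

(b) $L^{-1}\sum_{h\in\widetilde{\mathcal O}\cap W}\delta_{y(h)}\to\rho(y)\,dy$ weakly;

(c) $\widehat R_n(x_*)-R(x_*)\to0$.

Here (a) is Theorem 2.1 and (c) is Lemma 2.1, by exchangeability. For (b), a grid point belongs to $\widetilde{\mathcal O}$ with probability $(\frac12+o(1))n/m$ inside the core and $(1+o(1))n/m$ outside it. Now apply (A1) and the hypergeometric variance bound.

The law of $(S,R(x_*))$ does not depend on $n$. By tightness, it suffices to prove (A.6) along deterministic sequences of configurations with the following properties: (a)–(c) hold; the two high-probability events of Step 1 occur; and $S$, $R(x_*)$, $y_*$ and $\widetilde A$ converge, with $S$ tending to a positive definite matrix and $R(x_*)$ to a point of $I$. We keep the symbols $S,H,y_*$ for the limits and write $B=\lim\widetilde A$. We must show that $B=H/\operatorname{tr}H$.

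For every $h\in\mathcal H_m$ we have $y(h)-y_*\in\partial v_m(\xi(h))$. By (a) and (C1),
$$\xi(h)=H(y(h)-y_*)+o(1), \tag{A.8}$$
uniformly over those $h$ for which either $y(h)$ or $\xi(h)$ lies in a fixed bounded set.

*Step 3: The limit of the modified ranking.* By Lemma B.2, the modified sample has a potential $\widetilde u$ that lies between $u_n$ and a supporting affine function of $u_n$ at a deleted observation $X(h_0)$. Here $h_0\in C_W$, so $\xi(h_0)$ is bounded by (A.8). Therefore
$$\widetilde v(\xi):=r^{-2}\{\widetilde u(x_*+r\xi)-u_n(x_*)-r\langle\widehat R_n(x_*),\xi\rangle\}$$
lies between $v_n$ and a supporting affine function of $v_n$ at a bounded point. By (a), these functions are locally bounded. Pass to a subsequence along which $\widetilde v\to v$ locally uniformly on $\mathbb R^d$. Since $\zeta(h)\in\partial\widetilde v(\xi(h))$, the vectors $\zeta(h)$ with $h\in\widetilde{\mathcal O}\cap W$ are uniformly bounded.

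Apply Lemma B.1 to $L^{-1}\sum_{h\in\widetilde{\mathcal O}}\delta_{(\xi(h),\zeta(h))}$ on the open set $H(W_0-y_*)$. By (b) and (A.8), its first marginal converges there to $\rho(y_*+S\xi)\det S\,d\xi$. Its second marginal is the whole rescaled grid $\mathcal H_n$, which converges to Lebesgue measure by (c) and (A.1). Consequently $V(y):=v(H(y-y_*))$ satisfies
$$\det\nabla^2V=\rho\,\det H\quad\text{a.e. on }W_0. \tag{A.9}$$
Moreover, if $V$ is differentiable at $y\in W_0$ and $y(h)\to y$, then (C1) gives
$$\zeta(h)\to Z(y):=H^{-1}\nabla V(y). \tag{A.10}$$

*Step 4: The minimizer.* Translating either set of ranks does not change the criterion of the local fit. For the modified sample it is therefore
$$\frac{\Delta_W(B')}{Lr^2}=\frac1L\max_\pi\sum_{h\in\widetilde{\mathcal O}\cap W}\big\langle B'y(h),\ \zeta(\pi(h))-\zeta(h)\big\rangle .$$
With $\xi(h)$ in place of $B'y(h)$, every such sum is nonpositive, because $\widetilde Z$ is optimal. By (A.8), (b) and the boundedness of the $\zeta(h)$, it follows that $\Delta_W(H/\operatorname{tr}H)=o(Lr^2)$. Hence $\Delta_W(\widetilde A)=o(Lr^2)$ as well.

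Let $y_1,\dots,y_j\in W_0$ be distinct points of differentiability of $V$, and put $y_{j+1}=y_1$. We claim that
$$\sum_{i=1}^j\langle By_i,\ Z(y_{i+1})-Z(y_i)\rangle\le0 .$$
Suppose not. By (A.10), there are $\varepsilon>0$ and disjoint balls around the $y_i$ such that, for large $n$, any choice of one point $y(h_i)$ in each ball satisfies
$$\sum_{i=1}^j\langle\widetilde Ay(h_i),\ \zeta(h_{i+1})-\zeta(h_i)\rangle\ge\varepsilon .$$
By (b), each ball contains at least $\varepsilon'L$ such points, for some $\varepsilon'>0$. A permutation made of $\lfloor\varepsilon'L\rfloor$ disjoint cycles of this kind contradicts $\Delta_W(\widetilde A)=o(Lr^2)$.

Since $B$ is symmetric, the claim says that the pairs $(y,BZ(y))$ are cyclically monotone. By (C3), $BH^{-1}\nabla V$ is a.e. the gradient of a convex function on $W_0$. Now (A.9) and Lemma B.3 show that $B$ is a multiple of $H$. As $\operatorname{tr}B=1$, this proves (A.6). ∎

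### A.6 Proof of Theorem 4.3

(a) The class $\mathcal F_\kappa$ is compact under locally uniform convergence, which on this class implies weak convergence of derivatives. Hence $\Psi(\cdot,A')$ is lower semicontinuous for every measurable $A':I\to\mathcal M$, and $\widehat Q$ exists. By Lemma 3.1(a) and the normalization, $Q^\circ$ is the only zero of $\Psi(\cdot,A_\mu)$ in $\mathcal F_\kappa$.

Since $|\operatorname{tr}DF|\le d\kappa_j$ on $K_j$,
$$\sup_{F\in\mathcal F_\kappa}|\Psi(F,\widehat A)-\Psi(F,A_\mu)|\le d\,\|\widehat A-A_\mu\|_1 .$$
So $\Psi(\widehat Q,A_\mu)\le2d\|\widehat A-A_\mu\|_1\to0$ in probability. Compactness and lower semicontinuity give $\widehat Q\to Q^\circ$.

For the second claim, fix $j$ and $\varepsilon>0$. By Lemma 2.1 and exchangeability, the expected fraction of indices with $R(X_i)\notin K_j$ or $\|\widehat R_m(X_i)-R(X_i)\|>\varepsilon$ is at most $1-|K_j|+o(1)$. For the other indices, use the uniform convergence of $\widehat Q$ and the continuity of $Q^\circ$ on $K_{j+1}$. Let $\varepsilon\to0$ and then $j\to\infty$.

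(b) Let $\widehat A^{(j)}$ be the estimator for $(n,m)=(2^j,2^{j+1})$, and put $e_j=\|\widehat A^{(j)}-A_\mu\|_1\in[0,2]$. By Theorem 4.2, $\mathbb Ee_j\to0$. The variable $e_j$ is a function of the first $2^{j+1}$ observations and is symmetric in the first $2^j$.

For $i<j$, split those $2^j$ observations into $2^{j-i-1}$ consecutive groups of size $2^{i+1}$. The conditional expectations of $e_j-\mathbb Ee_j$ given the separate groups are projections onto mutually orthogonal subspaces. They have equal norms, by symmetry. Hence
$$\operatorname{Var}\,\mathbb E[e_j\mid X_1,\dots,X_{2^{i+1}}]\le2^{i+1-j},\qquad |\operatorname{Cov}(e_i,e_j)|\le2^{(i+1-j)/2}.$$
The mean of $e_1,\dots,e_J$ therefore has variance $O(1/J)$. By the Borel–Cantelli lemma it tends to zero almost surely along perfect squares, and by boundedness along all $J$. Thus
$$\frac1J\sum_{j\le J}\widehat A^{(j)}\longrightarrow A_\mu\quad\text{in }L^1,\text{ almost surely}.$$

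Define $\Phi$ as follows. Take this limit, and then the normalized regular quantile map $Q^\circ$ with that shape field, which is unique by Lemma 3.1. Return the sequence $Q^\circ(\lim_j\widehat R_{2^j}(X_i))$, $i\ge1$. If any of these operations is undefined, return zeros. By Lemma 2.1, the output is almost surely $(X_i^\circ)_{i\ge1}$. ∎

## Appendix B. Some general results on optimal assignments

The first lemma is a version, for couplings, of the weak continuity of Monge–Ampère measures.

**Lemma B.1.** *Let $v_j$ be convex functions on $\mathbb R^d$ that converge to $v$ locally uniformly on an open convex set $O$. Let $\gamma_j$ be finite measures concentrated on the graphs of $\partial v_j$. Suppose that their first marginals converge vaguely on $O$ to $f(\xi)\,d\xi$, and their second marginals converge vaguely on $\mathbb R^d$ to Lebesgue measure. Then $\det\nabla^2v=f$ a.e. on $O$.*

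*Proof.* Take $g\in C_c(O)$, extended by zero. Let $\mathcal N$ be the null set of vectors that are subgradients of $v$ at two distinct points of $O$. For $\zeta\notin\mathcal N$, put $G(\zeta)=g(\xi)$ if $\zeta\in\partial v(\xi)$ for some $\xi\in O$, and $G(\zeta)=0$ otherwise.

If $\zeta_j\in\partial v_j(\xi_j)$ and $\zeta_j\to\zeta\notin\mathcal N$, then $g(\xi_j)\to G(\zeta)$. Indeed, by (C1), in the first case $\xi_j\to\xi$, and in the second case $(\xi_j)$ has no limit point in $O$.

Choose a ball $\mathcal B$ containing $\partial v(\operatorname{supp}g)$ and, for large $j$, $\partial v_j(\operatorname{supp}g)$. Restrict $\gamma_j$ to $\{\zeta\in\mathcal B\}$ and push it forward by $(\xi,\zeta)\mapsto(g(\xi),\zeta)$. Any weak limit of these measures has Lebesgue measure on $\mathcal B$ as its second marginal. By the preceding paragraph, it is concentrated on the points $(G(\zeta),\zeta)$. Therefore
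$$\int gf=\lim\int g(\xi)\,d\gamma_j=\int G(\zeta)\,d\zeta .$$
The right side is the integral of $g$ against the measure $E\mapsto|\partial v(E)|$. This measure thus has density $f$, and (C2) completes the proof. ∎

The second lemma controls a potential when some observations are replaced. It rests on the lattice property of dual solutions, due to Shapley and Shubik [19].

**Lemma B.2.** *Let $\mathcal X\ne\widetilde{\mathcal X}$ be $n$-point sets with unique optimal assignments $z,\widetilde z$ to $\mathcal H_n$. Let $\psi$ be a potential for $\mathcal X$. Then there are $x_0\in\mathcal X\setminus\widetilde{\mathcal X}$ and a potential $\widetilde\psi$ for $\widetilde{\mathcal X}$ such that*
$$\psi(x_0)+\langle z(x_0),x-x_0\rangle\le\widetilde\psi(x)\le\psi(x)\qquad\text{for all }x\in\mathbb R^d .$$

*Proof.* Let $w$ be the weights of $\psi$, and $\widetilde w$ those of any potential for $\widetilde{\mathcal X}$. Shift $\widetilde w$ so that the minimum of $\widetilde w-w$ over $z(\mathcal X\setminus\widetilde{\mathcal X})$ is zero, and let it be attained at $z(x_0)$. Put $E=\{h:\widetilde w_h<w_h\}$.

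If $z(x)\in E$, then $x\in\widetilde{\mathcal X}$. Adding the two optimality inequalities at $x$ gives
$$(\widetilde w-w)_{\widetilde z(x)}\le(\widetilde w-w)_{z(x)}<0 .$$
So $\widetilde z$ maps $z^{-1}(E)$ into $E$, and hence onto $E$.

Let $\widetilde\psi$ have the weights $\max(w,\widetilde w)$. At $x\in z^{-1}(E)$, the maximum defining $\widetilde\psi(x)$ is attained at $z(x)$. At any other $x\in\widetilde{\mathcal X}$ it is attained at $\widetilde z(x)$, because $\widetilde z(x)\notin E$. These choices form a bijection onto $\mathcal H_n$, which is therefore optimal and equal to $\widetilde z$. Thus $\widetilde\psi$ is a potential for $\widetilde{\mathcal X}$. Its weights are at least $w$, with equality at $z(x_0)$, which gives both inequalities. ∎

The third lemma says that a round deficit cannot be closed optimally for two non-proportional quadratic costs at once.

**Lemma B.3.** *Let $H$ be positive definite, $B$ symmetric, and $\rho$ as in (A.7). Let $V$ be convex on $W_0$, with $\det\nabla^2V$ a.e. equal to a positive constant times $\rho$. If $BH^{-1}\nabla V$ is a.e. the gradient of a convex function, then $B$ is a multiple of $H$.*

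*Proof.* Choose $P$ with $P^\top HP=\mathrm{Id}$ and $P^\top BP=\operatorname{diag}(\beta)$, and put $V_0(s)=V(Ps)$. Since $H^{-1}=PP^\top$, the field $\operatorname{diag}(\beta)\nabla V_0$ is a gradient. Hence $(\beta_i-\beta_j)\partial_i\partial_jV_0=0$ in the sense of distributions.

Suppose that the $\beta_i$ are not all equal. Split $s=(s',s'')$ according to whether $\beta_i=\beta_1$. The mixed derivatives vanish, so locally $V_0(s)=V'(s')+V''(s'')$. Consequently $f(s):=\rho(Ps)$ is locally a.e. the product of a function of $s'$ and a function of $s''$. Near any point, therefore,
$$f(s_1',s_1'')\,f(s_2',s_2'')=f(s_1',s_2'')\,f(s_2',s_1'')\qquad\text{for a.e. }(s_1',s_2',s_1'',s_2''). \tag{B.1}$$

Now $f$ equals $\frac12$ inside an ellipsoid and $1$ outside it. Take a boundary point $s_0$ of the ellipsoid whose outer normal $(\nu',\nu'')$ has both components nonzero. Choose $e',e''$ with $\langle\nu',e'\rangle=\langle\nu'',e''\rangle=1$, and put
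$$s_1'=s_0'-\varepsilon e',\qquad s_2'=s_0'+2\varepsilon e',\qquad s_1''=s_0''-\varepsilon e'',\qquad s_2''=s_0''+2\varepsilon e'' .$$
For small $\varepsilon>0$, the point $(s_1',s_1'')$ is strictly inside the ellipsoid and the other three combinations are strictly outside. On an open set of quadruples, (B.1) then reads $\frac12=1$. So all $\beta_i$ are equal, and $B=\beta_1H$. ∎

## Appendix C. Auxiliary results

Facts (C1)–(C3) are standard; see [10, 17, 18].

**(C1) Convergence of convex functions.** A locally bounded sequence of convex functions on an open convex set $O$ has a locally uniformly convergent subsequence. If $v_j\to v$ locally uniformly on $O$, then:

- $D^2v_j\to D^2v$ vaguely on $O$;
- the subgradients of the $v_j$ are uniformly bounded on compact subsets of $O$;
- if $\zeta_j\in\partial v_j(\xi_j)$, $\xi_j\to\xi\in O$ and $\zeta_j\to\zeta$, then $\zeta\in\partial v(\xi)$;
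- if the $v_j$ are convex on $\mathbb R^d$, $\zeta_j\in\partial v_j(\xi_j)$, $\zeta_j\to\zeta$, and $v-\langle\zeta,\cdot\rangle$ has a unique minimizer $\xi$ in $O$, then $\xi_j\to\xi$.

**(C2) Second derivatives.** For convex $v$, the absolutely continuous part of $D^2v$ has density $\nabla^2v$, and its singular part is positive semidefinite. The vectors that are subgradients at two distinct points form a Lebesgue null set. The absolutely continuous part of the Monge–Ampère measure $E\mapsto|\partial v(E)|$ has density $\det\nabla^2v$.

**(C3) Rockafellar's theorem.** Every cyclically monotone subset of $\mathbb R^d\times\mathbb R^d$ is contained in the graph of the subdifferential of a proper convex function.

**(C4) A consequence of Lusin's theorem.** Suppose that $Y_j-Y_j'\to0$ in probability, and that the laws of $Y_j$ and $Y_j'$ converge in total variation to the same law $\lambda$ on $\mathbb R^d$. Then $f(Y_j)-f(Y_j')\to0$ in probability for every measurable $f$. To see this, restrict $f$ to a compact set of $\lambda$-measure close to one on which it is continuous.
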